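\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage,tikz}

\newcommand{\N}{\mathbb{N}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\cnt}{\mathrm{content}}
\newcommand{\BMS}{\mathbf{BMS}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\SNU}{\mathbf{SNU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\Wb}{\mathbf{Wb}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\B}[1]{[\mathbf{TxtBMS}_\ast#1\mathbf{Ex}]}
\newcommand{\I}[1]{[\mathbf{ItTxt}#1\mathbf{Ex}]}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title[A Short Proof of the Map for Finitely Many Memory States]
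{A Short Proof of the Map for Learning Languages\\ with Finitely Many Memory States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider machines that learn a language from positive data and may pass through only finitely many memory states while doing so. K\"otzing and Seidel determined how nine standard restrictions on such learners compare in power.

We give a short, self-contained proof of their entire map. Both collapses in it come from one learner, and the separations need no recursion theorem. We assume no result on iterative learning. We also reprove that this model agrees with iterative learning under semantic restrictions and differs from it under strong non-U-shapedness.
\end{abstract}

\maketitle

\section{Introduction}

In inductive inference a machine reads the members of an unknown set of numbers one at a time and tries to find a program enumerating that set. After reading $6,12,30$ it may propose the multiples of $6$, and on reading $9$ it may switch to the multiples of $3$. By the criterion of Gold \cite{Gol67}, it succeeds if its proposals converge to a correct program, whatever the order of the data.

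Gold's machines can consult everything they have read. An \emph{iterative} learner retains only its previous output. A \emph{bounded memory states} learner \cite{CCJS07} retains a state, and in the variant considered here it must visit only finitely many states on each presentation of a target language.

K\"otzing and Seidel \cite{KS20} compared nine restrictions on the conjectures of these learners and found four levels of learning power. Non-U-shapedness, decisiveness, caution and weak monotonicity cost nothing. Conservativeness, strong decisiveness and strong non-U-shapedness are equivalent to each other. Their level is incomparable with the two distinct levels given by monotonicity and strong monotonicity. This map is Theorem~\ref{thm:map} below; see Figure~\ref{fig:map}.

Their proof has three substantial parts. The first collapse is imported from the work on iterative learning of Case and Moelius \cite{CM08} and of Jain, K\"otzing, Ma and Stephan \cite{JKMS16}. The second passes through strongly locking, locally conservative and witness-based learners. The main separation uses a self-learning class and the operator recursion theorem.

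\medskip
Our proof is organized around Lemma~\ref{lem:cover}: a datum that would have left an earlier state unchanged may be treated as already read. It leads to a learner that follows a given one and reconsiders its conjecture only when a datum raises an \emph{alarm}. Two choices of alarm give the two collapses, Theorems~\ref{thm:semantic} and~\ref{thm:wb}. The same lemma turns the two hard separations, Theorems~\ref{thm:smon} and~\ref{thm:it}, into direct diagonalizations. The only outside tools are the s-m-n theorem, padding and K\"onig's lemma.

Several ingredients are borrowed. Lemma~\ref{lem:settle} is the loop removal of \cite[Lemmas~3.1 and~4.1]{KS20}. Ignoring stored data, testing a datum against earlier states, using large data as time bounds, and letting a conjecture wait for its successors are devices from \cite{CM08}, developed further in \cite{JKMS16}. Cutting off a conjecture before it contains a reason for a mind change is standard; see \cite{JKMS16,KS20,DK20}. The languages in our diagonalizations are adapted from \cite[Theorems~4.2 and~4.5]{KS20}, which build on \cite{CK13,JKMS16}. What we add is the common construction for the two collapses, its short analysis, and the removal of self-reference from the separations.

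\section{Learners, Success Criteria and Notation}

Let $W_e$ be the $e$-th computably enumerable (c.e.) subset of $\N$, and let $W_e^0\subseteq W_e^1\subseteq\cdots$ be its finite approximations. Sequences consist of numbers and the pause symbol $\#$. The set of numbers in $\rho$ is $\cnt(\rho)$, and $\rho$ is \emph{over} $L$ if $\cnt(\rho)\subseteq L$. Juxtaposition denotes concatenation and $\rho[t]$ is the prefix of length $t$. A sequence counts as a prefix of itself. A \emph{text} for $L$ is an infinite sequence with content $L$.

\begin{defn}
A \emph{$\BMS$-learner} $M$, or just \emph{learner}, has an initial state and a partial computable rule taking a state and a symbol to a new state and an output in $\N\cup\{?\}$. The output $?$ leaves the previous conjecture in force. We write $q(\rho)$ for the state of $M$ after reading $\rho$, and $M(\rho)$ for the conjecture then in force ($?$ if there is none). A learner is \emph{iterative} if its state is its last output, initially $?$.

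$M$ \emph{learns} a class $\CalL$ if on every text for every $L\in\CalL$ it is always defined, it visits finitely many states, and its conjectures converge to an index for $L$. It \emph{settles} on $\CalL$ if in addition its states converge on these texts.
\end{defn}

We may assume that $q(\rho)$ determines $M(\rho)$, since storing the current conjecture keeps the number of states finite on a successful run. A learner for $L$ is defined on every finite sequence over $L$, because each extends to a text for $L$. We put $W_?=\varnothing$.

\begin{defn}
For a text $T$ for $L$ put $h_t=M(T[t])$, $V_t=W_{h_t}$ and $C_t=\cnt(T[t])$. Each restriction below requires its condition for all $r\le s\le t$ with $h_r\ne{?}$.
\begin{center}
\begin{tabular}{lll}
$\Conv$ & conservative & $C_t\subseteq V_r\Rightarrow h_r=h_t$\\
$\Dec$ & decisive & $V_r=V_t\Rightarrow V_r=V_s$\\
$\Caut$ & cautious & $V_t\subseteq V_r\Rightarrow V_t=V_r$\\
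$\WMon$ & weakly monotonic & $C_t\subseteq V_r\Rightarrow V_r\subseteq V_t$\\
$\Mon$ & monotonic & $V_r\cap L\subseteq V_t$\\
$\SMon$ & strongly monotonic & $V_r\subseteq V_t$\\
$\NU$ & non-U-shaped & $V_r=V_t=L\Rightarrow V_s=L$\\
$\SNU$ & strongly non-U-shaped & $V_r=V_t=L\Rightarrow h_r=h_s$\\
$\SDec$ & strongly decisive & $V_r=V_t\Rightarrow h_r=h_s$\\
$\Wb$ & witness-based & $h_r\ne h_s\Rightarrow C_s\cap V_t\not\subseteq V_r$
\end{tabular}
\end{center}
A class lies in $\B{\delta}$ if some learner learns it and satisfies $\delta$ on all texts for its members. For iterative learners we write $\I{\delta}$. We omit $\delta$ when nothing is required.
\end{defn}

Directly from the table, $\Dec$ implies $\NU$, $\SMon$ implies $\Mon$, and $\Wb$ implies both $\Conv$ and $\SDec$, each of which implies $\SNU$. If $M$ is an $\SNU$ learner for $L$, then for $\sigma,\tau$ over $L$,
\begin{equation}\label{eq:lock}
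W_{M(\sigma)}=L\quad\Rightarrow\quad M(\sigma\tau)=M(\sigma),
\end{equation}
since $\sigma\tau$ extends to a text for $L$, on which $M$ is eventually correct.

As in \cite{KS20}, a restriction \emph{allows for simulation} if it passes from $M$ on $T'$ to $M'$ on $T$ whenever, for some nondecreasing unbounded $f$ and all $t$, we have $\cnt(T[t])=\cnt(T'[f(t)])$ and $M'(T[t])=M(T'[f(t)])$. Every condition in the table survives such a change of times. A restriction is \emph{semantic} if it is preserved when conjectures are replaced by other indices for the same sets.

\section{Relations among the Semantic Requirements}

We first make the states converge.

\begin{lem}\label{lem:settle}
If $\delta$ allows for simulation and $\CalL\in\B{\delta}$, then some $\delta$-learner settles on $\CalL$.
\end{lem}

\begin{proof}
Let $M$ be a $\delta$-learner for $\CalL$. The state of the new learner is a sequence $\rho$, initially empty, and its conjecture is $M(\rho)$. On input $x$ it moves to $\rho x$, unless $q(\rho x)=q(\alpha)$ for a prefix $\alpha$ of $\rho$. In that case it stays at $\rho$; writing $\rho=\alpha\beta$, we have $q(\rho x\beta)=q(\rho)$.

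Given a text for $L\in\CalL$, insert $\beta$ after $x$ at every step of the second kind. This gives a text $T'$ for $L$. At the end of each block $x$ or $x\beta$, the learner $M$ is in state $q(\rho)$ and has seen the same numbers as the new learner. So $\delta$ and convergence to an index for $L$ carry over. Each extension of $\rho$ uses a new one among the finitely many states of $M$ on $T'$, so $\rho$ converges.
\end{proof}

This already gives the transfer principle of \cite{KS20}, which we do not need for the map. As $?$ cannot be padded, in the second assertion an initial $?$ is read as a name for $\varnothing$.

\begin{cor}\label{cor:transfer}
If $\delta$ allows for simulation, then $\I{\delta}\subseteq\B{\delta}$. If $\delta$ is also semantic, equality holds.
\end{cor}

\begin{proof}
A convergent iterative learner visits finitely many states. Conversely, let the learner of Lemma~\ref{lem:settle} output $M(\rho)$ padded with its state $\rho$.
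\end{proof}

Call a symbol $x$ \emph{idle at} $\rho$ if $q(\rho x)$ is defined and equals $q(\rho)$. Say that $\rho$ \emph{covers} a number if that number occurs in $\rho$ or is idle at some prefix of $\rho$. It covers a set if it covers each element. Whatever $\rho$ covers, its extensions cover too.

\begin{lem}\label{lem:cover}
Let $M$ settle on $\CalL$, let $L\in\CalL$, and let $\rho$ be a sequence over $L$ that covers $L$.
\begin{enumerate}[\upshape(a)]
\item If $\#$ and all but finitely many elements of $L$ are idle at $\rho$, then $W_{M(\rho)}=L$.
\item If $L$ is finite, then $\#$ is idle at $\rho\#^\ell$ for some $\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
Inserting a symbol at a place where it is idle does not affect later states. So we can make any finitely many elements of $L$ occur in $\rho$ without changing $q(\rho)$. For (a), do this with the elements that are not idle at $\rho$, and continue with a text for the others. The result is a text for $L$ on which the state converges to $q(\rho)$. For (b), do it with all of $L$ and continue with pauses. On this text for $L$ the state converges.
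\end{proof}

\subsection*{A learner with alarms}
Let $M$ settle on $\CalL$; the words idle and cover always refer to $M$. We describe the states of a learner $N$. It stores a sequence $\rho$, and it is either \emph{waiting} or \emph{watching} a prefix $\sigma$ of $\rho$. In the latter case we denote its state by $(\sigma,\rho)$. Initially $\rho$ is empty and $N$ is waiting.

A number not occurring in $\rho$ is \emph{fresh}. While $N$ watches $\sigma$, it applies a test to each fresh input to decide whether that input raises an \emph{alarm}. The test will be chosen later. It will halt whenever all data come from one $L\in\CalL$, and \emph{a number not covered by $\sigma$ will always raise an alarm}. On input $x$, the learner performs the following two steps in order.
\begin{enumerate}[1.]
\item If $x$ is fresh, examine it. If it raises an alarm, append it to $\rho$ and start waiting. Otherwise append it exactly if it is not idle at $\rho$.
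\item If now waiting, examine $\#$. If it is not idle at $\rho$, append it. Otherwise \emph{announce} $\rho$, that is, enter the watching state $(\rho,\rho)$.
\end{enumerate}
At an announcement $N$ outputs a conjecture, also to be chosen later, and at all other times it outputs $?$. The transitions do not depend on these conjectures.

For a finite set $D$, explore all states that $N$ can reach from $(\sigma,\sigma)$ on inputs over $D$. This exploration ends exactly if there are finitely many such states and all their transitions over $D$ are defined. In that case let $S(\sigma,D)$ be the finite set of sequences announced in these transitions; otherwise $S(\sigma,D)$ is undefined. Thus $S$ is partial computable, and every member of $S(\sigma,D)$ properly extends $\sigma$.

\begin{lem}\label{lem:run}
Run $N$ on a text for $L\in\CalL$.
\begin{enumerate}[\upshape(a)]
\item From some time on, every examined symbol is idle at $\rho$, so $q(\rho)$ is constant. If $L$ is infinite, then from that time on $W_{M(\rho)}=L$ and all but finitely many elements of $L$ are idle at $\rho$.
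\item If there are finitely many alarms, then the states of $N$ converge, and $N$ eventually watches forever a sequence that covers $L$.
\item If $\tau$ is announced after $\sigma$, then $\cnt(\tau)\setminus\cnt(\sigma)$ is nonempty. If $D$ contains this set and $S(\sigma,D)$ is defined, then $\tau\in S(\sigma,D)$.
\item If $\sigma$ is announced and no inputs over $L$ can lead from $(\sigma,\sigma)$ to an alarm, then $S(\sigma,D)=\varnothing$ for all finite $D\subseteq L$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U$ list the examined symbols in order. Every number is fresh when it first appears, so $\cnt(U)=L$. At each moment, $\rho$ arises from the current part of $U$ by deleting idle symbols. Hence $M$ reaches the same state on both, and $\rho$ covers all data seen so far.

(a) The sequence $U$ is finite or a text for $L$, and it is a text if $L$ is infinite. Now use that $M$ settles.

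(b) By (a), $N$ cannot wait forever, so it eventually watches some $\sigma$ forever. By (a) again, $\rho$ stops growing. The data seen up to the announcement of $\sigma$ are covered by $\sigma$. So are those that first appear later, as they raise no alarm.

(c) The alarm that ended the watch of $\sigma$ appended a fresh number. An input that is not appended has the same effect as a pause. Replacing all such inputs by pauses gives a sequence over $D$ leading from $(\sigma,\sigma)$ to the announcement of $\tau$.

(d) Without alarms nothing is announced, and each change of state appends a fresh element of $D$. So finitely many states are reachable.
\end{proof}

We can now prove the first collapse. On an infinite language our test will rule out all further alarms from the last announcement. On a finite language it need not do so, but all announcements that could still follow are correct.

\begin{thm}\label{thm:semantic}
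Every $\CalL\in\B{}$ has a learner that is simultaneously weakly monotonic, cautious and decisive, and hence non-U-shaped.
\end{thm}

\begin{proof}
Let $M$ settle on $\CalL$. Consider the uniformly c.e.\ sets
\[
E_\sigma=\{\,y\in\N \mid y>|\sigma| \text{ and $q(\sigma y)$ is defined and differs from $q(\sigma)$}\,\}.
\]
While $N$ watches $\sigma$, let a fresh $x$ raise an alarm if
\begin{enumerate}[(i)]
\item $\sigma$ does not cover $x$, or
\item $x\in E_\sigma$, or
\item the enumeration of $E_\sigma\cap W_{M(\sigma)}$ yields an element within $x$ steps.
\end{enumerate}
On announcing $\sigma$, the learner outputs an index for a set $H_\sigma$. All these sets are enumerated together. Start with $\cnt(\sigma)$ in $H_\sigma$. For each approximation $D=W^s_{M(\sigma)}$, wait until $S(\sigma,D)$ has been computed and $D$ has appeared in $H_\tau$ for every $\tau\in S(\sigma,D)$. If this happens, say that $\sigma$ \emph{accepts} $D$, and put $D$ into $H_\sigma$. The s-m-n theorem provides the indices. Fix a text for $L\in\CalL$.

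\smallskip
\emph{Convergence.}
Suppose there are infinitely many alarms. Each appends a fresh number, so $L$ is infinite and the lengths of the announcements tend to infinity. By Lemma~\ref{lem:run}(a), a sufficiently late announcement $\sigma$ satisfies $W_{M(\sigma)}=L$ and $E_\sigma\cap L=\varnothing$, and every number examined afterwards is idle at $\sigma$. Then none of (i)--(iii) can occur, a contradiction. By Lemma~\ref{lem:run}(b), the states converge and the last announcement $\sigma$ covers $L$. We show that $H_\sigma=L$.

\smallskip
\emph{Infinite $L$.}
All but finitely many $x\in L$ are examined while $\sigma$ is watched, and they raise no alarm. By (ii) and Lemma~\ref{lem:cover}(a), $W_{M(\sigma)}=L$. These $x$ are unbounded, so (iii) gives $E_\sigma\cap L=\varnothing$. Thus no element of $L$ satisfies any of (i)--(iii). By Lemma~\ref{lem:run}(d), $\sigma$ accepts all its approximations, and $H_\sigma=L$.

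\smallskip
\emph{Finite $L$.}
There is no infinite chain of state changes from $(\sigma,\sigma)$ on inputs over $L$. Indeed, such a chain appends only finitely many numbers. After that it would append non-idle pauses forever to a sequence covering $L$, contrary to Lemma~\ref{lem:cover}(b). By K\"onig's lemma, $S(\sigma,L)$ is defined.

Each $\tau$ in the finite set $F=\{\sigma\}\cup S(\sigma,L)$ covers $L$, and $\#$ is idle at $\tau$. Hence $W_{M(\tau)}=L$ by Lemma~\ref{lem:cover}(a). For $D\subseteq L$, the set $S(\tau,D)$ is defined and consists of longer members of $F$. By downward induction on length, every $\tau\in F$ accepts all its approximations and has $H_\tau=L$.

\smallskip
\emph{The restrictions.}
Let now $\sigma$ be any announcement, and let $\tau$ be the same or a later one. We claim that
\begin{equation}\label{eq:up}
\cnt(\tau)\subseteq H_\sigma\quad\Rightarrow\quad H_\sigma\subseteq H_\tau.
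\end{equation}
Assume the left side and $\tau\neq\sigma$. The approximations accepted by $\sigma$ form a chain, so one of them contains the nonempty finite set $\cnt(\tau)\setminus\cnt(\sigma)$. By Lemma~\ref{lem:run}(c), this one and all larger accepted ones lie in $H_\tau$. So does $\cnt(\sigma)$, which proves \eqref{eq:up}.

Weak monotonicity follows at once, since $\tau$ contains only data already seen. So does caution, since $\cnt(\tau)\subseteq H_\tau$. Finally, suppose $\sigma,\tau,\upsilon$ are announced in this order and $H_\sigma=H_\upsilon$. Then $\cnt(\tau)\subseteq\cnt(\upsilon)\subseteq H_\sigma$, so \eqref{eq:up} gives $H_\upsilon=H_\sigma\subseteq H_\tau$. Caution gives equality, and so $N$ is decisive.
\end{proof}

\section{Relations Involving the Syntactic Requirements}

In both diagonalizations we give the $e$-th opponent its own numbers $a_i=\langle e,2i\rangle$ and $b_i=\langle e,2i+1\rangle$, where $\langle\cdot,\cdot\rangle$ is a computable pairing function. From these we build a class $\CalL_e$ that defeats it. Every datum reveals $e$, so a single learner can handle $\bigcup_e\CalL_e$. We suppress $e$ and write $a$ for the infinite sequence $a_0a_1\cdots$.

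\begin{thm}\label{thm:smon}
$\B{\SMon}\not\subseteq\B{\SNU}$.
\end{thm}

\begin{proof}
Let $M$ be the $e$-th learner in an effective list of all $\BMS$-learners, and put
\[
A=\{\,a_i\mid \text{for some $j\ge i$, $q(a[j+1])$ is defined and differs from $q(a[j])$}\,\}.
\]
For each $k$, search by dovetailing for $\ell$ and $n$ such that $\#$ is idle at $\alpha=a[k]\,b_k\,\#^\ell$, and $M(\alpha\,a[n])$ is defined and differs from $M(\alpha)$. If the search ends after $t$ steps, let $m=k+n+t$; otherwise let $m=\infty$. Put
\[
Q_k=\{b_k\}\cup\{a_i\mid i<m\},\qquad
P_k=\begin{cases}Q_k,&\text{if }m<\infty;\\ \{b_k\}\cup\{a_i\mid i<k\},&\text{otherwise.}\end{cases}
\]
These sets are c.e.\ uniformly in $e$ and $k$. Let $\CalL_e=\{A\}$ if $A$ is infinite. Otherwise let $\CalL_e=\{A,P_k,Q_k\}$ with $k=|A|$, and note that $A\subseteq P_k\subseteq Q_k$.

To learn $\bigcup_e\CalL_e$, conjecture $\varnothing$ until a number appears, and then $A$ until some $b_k$ appears. Then conjecture $P_k$, and switch for good to $Q_k$ if an $a_i$ with $i\ge k$ follows. This is strongly monotonic and uses at most four states on each text. It is correct because either $P_k=Q_k$, or $P_k$ contains no such $a_i$ while $Q_k$ contains infinitely many.

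Suppose the union has an $\SNU$ learner. By Lemma~\ref{lem:settle} it has one that settles, say the $e$-th learner $M$. Then $A$ is finite, since otherwise $a$ is a text for $A$ with infinitely many state changes. Let $k=|A|$. If $m=\infty$, then on the text $a[k]\,b_k\,\#\#\cdots$ for $P_k$ we reach a prefix $\alpha$ at which $\#$ is idle and $W_{M(\alpha)}=P_k$. As $\alpha a$ is a text for $Q_k\ne P_k$, a mind change follows, and the search ends after all. So $m<\infty$.

Take the $\alpha$ and $n$ found by the search. The learner is defined on $a[m]$, a sequence over $Q_k$. By the definition of $A$, each $a_j$ with $k\le j<m$ is therefore idle at $a[k]$. So $\alpha$ covers the finite set $Q_k$, and $W_{M(\alpha)}=Q_k$ by Lemma~\ref{lem:cover}(a). But $a[n]$ is over $Q_k$ and changes this conjecture, contradicting \eqref{eq:lock}.
\end{proof}

For the second collapse we use the learner $N$ with a simpler test. Note that \eqref{eq:lock} fixes the conjecture of $M$ but not its state. Unlike the cut-off conjectures in the proof of \cite[Theorem~4.3]{KS20}, ours therefore admit data that change the state.

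\begin{thm}\label{thm:wb}
$\B{\SNU}\subseteq\B{\Wb}$.
\end{thm}

\begin{proof}
Let $M$ be an $\SNU$ learner that settles on $\CalL$. In state $(\sigma,\rho)$, let a fresh $x$ raise an alarm if $\sigma$ does not cover $x$ or $M(\rho x)\ne M(\sigma)$. On announcing $\sigma$, let $N$ output an index for the uniformly c.e.\ set
\[
G_\sigma=\cnt(\sigma)\cup\bigcup\bigl\{\,W^s_{M(\sigma)}\bigm| S(\sigma,W^s_{M(\sigma)})\text{ is defined and empty}\,\bigr\}.
\]

Fix a text for $L\in\CalL$. An announcement made after the time given by Lemma~\ref{lem:run}(a) is never followed by an alarm. By Lemma~\ref{lem:run}(b), the states converge and the last announcement $\sigma$ covers $L$. Moreover $W_{M(\sigma)}=L$. For finite $L$ this is Lemma~\ref{lem:cover}(a). For infinite $L$ it follows from Lemma~\ref{lem:run}(a), because $M(\rho)=M(\sigma)$ as long as $\sigma$ is watched. By \eqref{eq:lock}, no inputs over $L$ can lead from $(\sigma,\sigma)$ to an alarm. Hence $G_\sigma=L$ by Lemma~\ref{lem:run}(d).

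Now let $\sigma$ be any announcement and $\tau$ a later one. By Lemma~\ref{lem:run}(c), no approximation put into $G_\sigma$ contains the nonempty finite set $\cnt(\tau)\setminus\cnt(\sigma)$. These approximations form a chain, so some number in $\tau$ lies outside $G_\sigma$. That number has been seen when $\tau$ is announced, and it belongs to every conjecture from then on. This is $\Wb$.
\end{proof}

The remaining separations are elementary and use examples of a familiar kind; compare \cite[Theorems~2 and~3]{JKMS16}.

\begin{lem}\label{lem:mon}
We have
\[
\B{\Mon}\not\subseteq\B{\SMon}
\]
and
\[
\B{\Conv}\not\subseteq\B{\Mon}.
\]
\end{lem}

\begin{proof}
Let $X=\{3i\mid i\in\N\}$, $Y_n=\{3i\mid i<n\}\cup\{3n+1\}$ and $Z_n=Y_n\cup\{3n,3n+2\}$. Conjecture $Z_n$ once $3n+2$ has appeared, otherwise $Y_n$ once $3n+1$ has appeared, and otherwise $X$. This learns all these sets conservatively, and it is monotonic on the subclass consisting of $X$ and the $Y_n$.

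Any learner for the subclass conjectures $X$ after $0,3,\dots,3(n-1)$ for some $n$. After a further $3n+1$ and enough pauses it conjectures $Y_n$. It thereby drops $3n$ and violates $\SMon$. The same input extends to a text for $Z_n$, which contains $3n$, so on the full class it violates $\Mon$.
\end{proof}

This completes the map.

\begin{thm}[K\"otzing and Seidel]\label{thm:map}
\leavevmode
\begin{enumerate}[\upshape(1)]
\item $\B{\delta}=\B{}$ for $\delta\in\{\NU,\Dec,\Caut,\WMon\}$.
\item $\B{\delta}$ is the same for all $\delta\in\{\Conv,\SDec,\SNU,\Wb\}$.
\item $\B{\SMon}\subsetneq\B{\Mon}\subsetneq\B{}$.
\item The collection in \textup{(2)} is properly contained in $\B{}$. It is incomparable with both $\B{\Mon}$ and $\B{\SMon}$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) is Theorem~\ref{thm:semantic}. Part (2) follows from Theorem~\ref{thm:wb} and the implications noted in Section~2. Since $\SMon$ implies $\Mon$, Theorem~\ref{thm:smon} and Lemma~\ref{lem:mon} give both incomparabilities and the first strict inclusion in (3). Two incomparable subcollections of $\B{}$ are both proper, which gives the rest.
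\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners,inner sep=5pt}]
\node (top) at (0,0) {no restriction, $\NU$, $\Dec$, $\Caut$, $\WMon$};
\node (mon) at (-2.8,-1.3) {$\Mon$};
\node (smon) at (-2.8,-2.5) {$\SMon$};
\node (syn) at (2.4,-1.9) {$\Conv$, $\SDec$, $\SNU$, $\Wb$};
\draw (smon)--(mon);
\draw (mon)--(top);
\draw (syn)--(top);
\end{tikzpicture}
\caption{The four levels of learning power. Each line is a strict inclusion, with the larger collection above.}
\label{fig:map}
\end{figure}

Finally, the method of Theorem~\ref{thm:smon} also gives \cite[Theorem~4.5]{KS20}: the equality in Corollary~\ref{cor:transfer} fails for the syntactic requirements.

\begin{thm}\label{thm:it}
$\I{\delta}\subsetneq\B{\delta}$ for $\delta\in\{\Conv,\SDec,\SNU\}$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:map}(2), it suffices to find a class that has a conservative $\BMS$-learner and no iterative $\SNU$ learner. Let $M$ be the $e$-th iterative learner. For each $k$, search for $\ell$ and $j$ such that $\#$ is idle at $\alpha=a[k]\,b_k\,\#^\ell$, and $M(\alpha a_j)$ is defined and differs from $M(\alpha)$. Let $P_k$ consist of $b_k,a_0,\dots,a_{k-1}$ and, if the search ends, the one $a_j$ it finds. Let $\CalL_e$ consist of $A=\{a_i\mid i\in\N\}$, all $P_k$, and all $Q_k=A\cup\{b_k\}$.

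To learn $\bigcup_e\CalL_e$, read $e$ from the first number and conjecture $A$ until some $b_k$ appears. Then conjecture $P_k$ until two distinct $a_i$ with $i\ge k$ have followed, and $Q_k$ from then on. This requires storing just one $a_i$. It is correct and conservative, since $P_k$ contains at most one such number.

Suppose the union has an iterative $\SNU$ learner. If its output on $\rho x$ is $?$, it is back in its initial state, and rereading $\rho$ restores the state it had before $x$. As in Lemma~\ref{lem:settle}, we may therefore let it ignore such inputs $x$. The resulting iterative learner, say the $e$-th learner $M$, has its conjecture as its state, and so it settles.

Choose $k$ such that the state on the text $a$ is constant from $a[k]$ on. Then $a[k]\,b_k$ covers $Q_k$, and hence $P_k$. By Lemma~\ref{lem:cover}, $\#$ is idle at some $\alpha=a[k]\,b_k\,\#^\ell$, and every such $\alpha$ has $W_{M(\alpha)}=P_k$. Not all $a_j$ are idle at $\alpha$, since $\alpha a$ is a text for $Q_k\ne P_k$. So the search ends. The $a_j$ it finds lies in $P_k$ and changes a correct conjecture, contradicting \eqref{eq:lock}.
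\end{proof}

\section{Open Problems}

K\"otzing and Seidel ask for the corresponding maps when the number of states is fixed in advance; see \cite{CCJS07,CK13} for partial results. Our constructions do not address this question. They store data from the text, so they need not preserve a fixed bound on the number of states.

\end{document}
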